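# Model-free Feedback Optimization over Expander Networks: How Many Attackers Can Be Tolerated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free online feedback optimization steers an unknown plant to an optimal steady state by probing it and exchanging measured costs. A compromised agent can send false messages, and it can also move its own input to cancel the probing signals. We determine how many such agents can be tolerated when the total cost is smooth and strongly convex, each agent has bounded influence, and the communication graph is a bounded-degree expander. With exact sensors, $f\le N/2$ attackers among $N$ agents, and $T\ge N^2$ steps, the minimax mean-square input error per agent is of order $\min\{1,f/\sqrt{N\min\{\ln T,N\}}\}$. Now let every sensor have Gaussian noise of standard deviation $\sigma\le1$, with private links and boundedly many readings per step. Then the number of attackers tolerable in polynomial time is $\sqrt N+(\sigma N)^{2/3}$, up to logarithmic factors. Sensor noise therefore increases resilience. The upper bounds are attained by distributed controllers that store $O(1)$ numbers per agent and send one number to each neighbor per step. The lower bounds hold even for a trusted central controller that knows which agents are compromised.

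## I. Introduction

Power grids and traffic networks must operate efficiently although their models and disturbances are poorly known. Online feedback optimization (OFO) addresses this task by closing the loop between the plant and an optimization algorithm [1]. Model-free versions replace the input-output sensitivity by responses to probing signals [2].

Distributed model-free controllers also dispense with the central processor. Tang, Ren, and Li [3] circulate a table of cost differences. Wang, He, Belgioioso, Bolognani, and Dörfler [4] average a queue of local costs by consensus. They bound the error in terms of the network size, the iteration count, and the consensus accuracy. One of their motivations is the vulnerability of a central unit to attacks. Their analysis assumes honest agents, however, and one false message can move a linear average arbitrarily.

Byzantine-resilient optimization mostly defends against false messages [5], [6]. In OFO, a compromised agent also owns an actuator and a sensor. While the plant settles, it can sense the probing signal and counteract it, which corrupts the measurements of honest agents. Sun and Wang [7] study attackers that overwrite their own actions after seeing the team's plan, in the setting of Markov decision processes.

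The closest quantitative results concern centralized queries with bounded adversarial errors. Such errors can hide a random direction [8], [9]. For Lipschitz convex functions, Risteski and Li [10] determine up to logarithms the error that polynomially many queries tolerate. These results suggest a threshold near $\sqrt N$ attackers, and our lower bounds adapt their hidden-direction argument. They do not cover faulty relays, or attackers who must infer the query through a plant.

In this paper, we characterize the resilience of model-free OFO for smooth, strongly convex total costs with bounded per-agent influence, on bounded-degree expanders. To our knowledge, the following results are new.

1. **Exact sensors.** We find the minimax error up to constants for every horizon $T\ge N^2$, including exponential horizons (Theorem 1). In polynomial time, the error can vanish exactly when $f=o(\sqrt{N\ln N})$. With true gradients, $f=o(N)$ suffices.
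2. **Noisy sensors.** With private links and boundedly many readings per step, the threshold is $\sqrt N+(\sigma N)^{2/3}$ up to logarithms (Theorem 2). For $f=N^\beta$ with $1/2<\beta<2/3$, a small error takes $\exp(\Omega(N^{2\beta-1}))$ steps if all sensors are exact. It takes polynomially many if all have a fixed positive noise level.
3. **Sparse communication.** Both thresholds are attained with constant degree, constant storage, and scalar messages. The main tool is a consensus protocol in which attackers learn the aggregate cost only about as fast as they lose the ability to change it.

## II. Problem Formulation and Preliminaries

The $N\ge2$ agents communicate over an undirected graph $\mathcal G$, in which $\mathcal N_i$ is the set of neighbors of $i$. We write $w(i)$ for an entry of a vector, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{sat}$ for projection onto $[-1,1]$.

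### A. Problem Formulation

As in [4], the plant has an unknown steady-state map $y=h(u,d)$ with a constant disturbance $d$. Agent $i$ controls $u(i)$ and has the cost $\tilde\Phi_i(u)=\Phi_i(u(i),y(i))$. The target is
$$u^*=\arg\min_{u\in[-1,1]^N}F(u),\qquad F=\sum_{i=1}^N\tilde\Phi_i .$$
Actuators have the range $[-2,2]$, which leaves room for probing.

**Assumption 1.** The costs are twice continuously differentiable on $[-2,2]^N$, where they satisfy
$$|\tilde\Phi_i|\le L_0,\quad\|\nabla\tilde\Phi_i\|_1\le L_0,\quad\|\nabla F\|_\infty\le L_0,\quad mI\preceq\nabla^2F\preceq L_1I .$$

Thus each cost has bounded total sensitivity, and each input has bounded influence on $F$. The coupling may be dense and nonlinear, and individual costs need not be convex. We fix $L_0\ge4$, $0<m\le1/2$, and $L_1\ge3/2$, so that the class contains the example in Section V.

**Assumption 2.** All degrees in $\mathcal G$ are at most $D$, where $D\ge2$. For some $\gamma>0$, at least $\gamma|S|$ edges leave every set $S$ of at most $N/2$ agents.

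### B. Attack Model

An unknown fixed set $\mathcal B$ of at most $f$ agents is compromised, where $1\le f\le N/2$. These attackers know the plant and the controller, and they share their observations instantly.

A reading of sensor $i$ returns $\tilde\Phi_i(u)+\sigma\xi$, where $\xi$ is a fresh standard normal variable and $\sigma\in[0,1]$. Fix an integer $q\ge1$. Each step proceeds as follows.

1. The honest agents apply their inputs.
2. Up to $q$ times, the attackers try inputs of their own and read their own sensors. They then fix their inputs.
3. Each honest agent reads its sensor.
4. Each agent sends one real number to each neighbor over a private link. Attackers may choose their messages after hearing those addressed to them.

A controller may depend on $\mathcal G,f,T,\sigma$ and the constants above, but not on $h$ or $d$. Its performance is measured at the input $u_T$ applied in step $T$. The minimax error is
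$$\mathcal E_\sigma=\inf_{\text{controller}}\ \sup_{\text{plant},\,\mathcal B,\,\text{attack}}\ \frac1N\,\mathbb E\|u_T-u^*\|^2 .$$
We always have $f/N\le\mathcal E_\sigma\le9$, since each attacker can keep its own input at distance at least one from its optimal value.

The letters $c,C$ denote positive constants that depend only on $L_0,L_1,m,D,\gamma,q$. The same applies to $O(\cdot)$ and to the phrase "$N$ large."

### C. Probabilistic Tools

We use the density $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Its score $\ell(t)=-p'(t)/p(t)=\pi\tan(\pi t/2)$ has mean zero and second moment $\pi^2$.

The *affinity* of two densities is $\int\sqrt{p_1p_2}$. Since $\|(\sqrt p)'\|_{L^2}=\pi/2$, the affinity of $p$ with its shift by $t$ is at least $1-\pi^2t^2/8$. For a standard normal density it is at least $1-t^2/8$.

Suppose that, for every common history, the $j$-th conditional laws of two random sequences have affinity at least $1-\epsilon_j$. Integrating from the last variable backward shows that the joint affinity is at least $1-\sum_j\epsilon_j$. Hence the total variation distance satisfies
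$$\mathrm{TV}\le\Big(2\sum\nolimits_j\epsilon_j\Big)^{1/2}.\tag{1}$$

We also use the Maurey–Pisier inequality [17]. For a Lipschitz function $Q$, a standard normal vector $v$, and $\lambda\in\mathbb R$,
$$\mathbb E\,e^{\lambda(Q(v)-\mathbb EQ(v))}\le\mathbb E\,e^{\pi^2\lambda^2\|\nabla Q(v)\|^2/8}.\tag{2}$$

## III. Design of Resilient Model-free OFO Controllers

Both controllers keep a nominal input $x$. An *experiment* consists of one probing step followed by $\tau$ consensus steps, during which honest agents apply $x$. After the last update, they hold $x$.

### A. Consensus Protocol

Each honest agent starts from a report $z(i)=r(i)\in[-B,B]$. Define
$$\gamma_0=\frac\gamma6,\qquad\kappa=\frac{\gamma_0}{40D^2},\qquad\omega=\frac{\kappa\gamma_0}{8},\qquad R=\Big\lceil\frac{2\ln(6N)}{\omega}\Big\rceil .$$
The protocol has $\lceil4\log_2N\rceil$ stages of $R$ rounds, so $\tau=O(\ln^2N)$. Stage $l=0,1,\dots$ uses the gain
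$$\alpha=\frac{\kappa\,2^{-l}B}{2\ln(6N)} .$$
In each round, agent $i$ draws an independent mask $\nu_{ij}\sim p$ for each neighbor $j$. It sends $\mu_{ij}=z(i)+\alpha\nu_{ij}$ and updates
$$z(i)\leftarrow z(i)+\alpha\sum_{j\in\mathcal N_i}\operatorname{sat}\Big(\frac{\mu_{ji}-\mu_{ij}}{D\alpha}\Big).\tag{3}$$
A missing message is read as zero.

Bounded edge flows come from total-variation consensus [12] and local load balancing [13]. Decaying masks come from private consensus [14]. Here the flow limit and the mask shrink together.

### B. Exact Sensors

Agent $i$ keeps an estimate $g(i)$ of its partial derivative. The network runs a batch of $K$ experiments and gives most weight to those in which the cost exceeds its linear prediction by the most. The largest of $K$ responses gains a factor $\sqrt{\ln K}$, while the effect of the attackers stays $O(f)$. Taking a small step toward a selected large perturbation is an idea from evolution strategies [15].

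Set
$$K=\big\lfloor\min\{T^{1/5},e^N\}\big\rfloor,\quad k=\ln K,\quad\delta^2=\frac f{\sqrt{Nk}},\quad\eta=\delta\sqrt{\frac kN},\quad J=\Big\lceil\frac{16L_0N\ln N}{\delta^2k}\Big\rceil .$$

> **Algorithm 1.** Start from $x(i)=g(i)=0$. Repeat lines 1 and 2 a total of $\lceil(L_1/m)\ln N\rceil$ times.
>
> 1. Repeat the following batch $J$ times.
>    - For $l=1,\dots,K$, draw $v_l(i)\sim\mathcal N(0,1)$, set $w_l(i)=\operatorname{sat}(\delta v_l(i))$, and apply $x(i)+w_l(i)$. Report the reading minus $g(i)w_l(i)$. Run (3) with $B=2L_0$ to obtain $z_l(i)$.
>    - Compute
>    $$\hat w(i)=\frac{\sum_le^{Nkz_l(i)/f}\,w_l(i)}{\sum_le^{Nkz_l(i)/f}},\qquad g(i)\leftarrow\operatorname{Proj}_{[-L_0,L_0]}\big[g(i)+\eta\hat w(i)\big].$$
> 2. Set $x(i)\leftarrow\operatorname{sat}\big(x(i)-g(i)/L_1\big)$.

The two sums are accumulated online, so storage is constant. The weights are continuous, so agents need not agree on which experiment was best.

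### C. Noisy Sensors

When sensors are noisy, small private probing signals can be hidden from the attackers. This use of private excitation is related to dynamic watermarking [16].

Set $B=L_0+4\sigma\sqrt{\ln N}$. Take $\delta^2=1/N$ if $f\le\sigma^2N$, and $\delta^2=\min\{1,f/\sqrt N\}$ otherwise.

> **Algorithm 2.** Start from $x(i)=0$. Repeat $\lceil N^4\ln N/m\rceil$ times.
>
> 1. Draw $w(i)\sim p$ and apply $x(i)+\delta w(i)$.
> 2. Report the reading clipped to $[-B,B]$. Run (3) to obtain $z(i)$.
> 3. Set $\hat g(i)=Nz(i)\ell(w(i))/\delta$ and $x(i)\leftarrow\operatorname{sat}\big(x(i)-N^{-4}\hat g(i)\big)$.

## IV. Performance Guarantees

Assumptions 1 and 2 and the model of Section II-B hold throughout. In Lemmas 1–3 we also assume that $N$ is large and $f\le\gamma N/(48D)$.

Attackers can surround some honest agents. As in almost-everywhere agreement [11], we therefore work on a large *core*, which the agents do not need to identify.

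**Lemma 1.** *There is a set $\mathcal C$ of $n$ honest agents, depending only on $\mathcal G$ and $\mathcal B$, with $N-n\le6Df/\gamma\le N/8$ and the following property. For every attack and all masks, the output of (3) satisfies, for $i,j\in\mathcal C$,*
$$|z(i)|\le CB,\qquad|z(i)-z(j)|\le2BN^{-4},\qquad\Big|\sum_{i\in\mathcal C}\big(z(i)-r(i)\big)\Big|\le CBf .$$

*Proof.* See Appendix B.

In the analysis of the algorithms, $x,g,w$ and related vectors are restricted to $\mathcal C$. Write $u=(x,b)$ and $u^*=(x^*,b^*)$, where $b$ collects the inputs outside the core. Let $G(x)=F(x,b^*)$. Then $x^*$ minimizes $G$ over $[-1,1]^n$.

### A. Exact Sensors

**Lemma 2.** *Let $\sigma=0$, $T\ge N^2$, and $\delta\le1/2$. Whenever Algorithm 1 reaches line 2,*
$$\mathbb E\|g-\nabla G(x)\|^2\le C\delta^2N .$$

*Proof.* See Appendix C.

**Theorem 1.** *Let $\sigma=0$, $T\ge N^2$, and*
$$\varepsilon=\min\Big\{1,\ \frac f{\sqrt{N\min\{\ln T,N\}}}\Big\}.$$
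*Then $c\varepsilon\le\mathcal E_0\le C\varepsilon$. The upper bound holds even if the attackers see all current states and probing signals. The lower bound holds for every $T\ge2$, even for a central controller that knows $\mathcal B$ and observes every settled output.*

*Proof.* See Appendix F.

**Remark 1.** Suppose each honest agent were given its partial derivative of $F$ at the applied input. The attackers would shift this gradient by at most $3L_1\sqrt f$. Projected gradient steps would then reach error $O(f/N)$ in $O(\ln N)$ steps, by (10) below. Model-free operation multiplies this damage by $\sqrt{N/\ln T}$, as long as $\ln T\le N$ and the error has not saturated.

### B. Noisy Sensors

Consider one experiment of Algorithm 2. Condition on the past, on the attackers' internal randomness, and on the probing signals outside $\mathcal C$. If the core applies $x\in[-2,2]^n$, the expected distortion of the aggregate is
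$$A(x)=\mathbb E\sum_{i\in\mathcal C}\big(\tilde\Phi_i(x,b)+z(i)-r(i)\big)-G(x).$$
The next lemma bounds both its size and its slope.

**Lemma 3.** *Let $0<\sigma\le1$ and $\Lambda=f^{3/2}\sigma^{-1}\ln^{5/2}N$. Then $|A(x)|\le CBf$ and*
$$|A(x)-A(x')|\le C\sqrt f\,\|x-x'\|+C\Lambda\|x-x'\|_\infty .$$

*Proof.* See Appendix D.

To see where $f^{3/2}$ comes from, ignore logarithms. In a round with gain $\alpha$, the attackers can resolve input changes of size about $\alpha/\sqrt f$. They can inject about $f\alpha$ into the aggregate. The ratio is $f^{3/2}$ in every round.

**Theorem 2.** *Let $0<\sigma\le1$ and $T\ge N^5$. Then*
$$c\min\Big\{1,\ \frac{f^2}{N\ln T},\ \frac{f^{3/2}}{\sigma N\sqrt{\ln T}}\Big\}\ \le\ \mathcal E_\sigma\ \le\ C\ln^{5/2}N\cdot\min\Big\{\frac f{\sqrt N},\ \frac{f^{3/2}}{\sigma N}\Big\}.$$
*The lower bound holds for every $T\ge2$, even for a central controller that knows $\mathcal B$ and observes every settled output without noise.*

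*Proof.* See Appendix G.

For polynomial horizons, the two bounds determine the error up to logarithms whenever $f\ge\min\{\sqrt N,\sigma^{-2}\}$. They determine the tolerable number of attackers at every noise level $\sigma\le1$.

**Corollary 1.** *Let $N\to\infty$, with $T\ge N^5$ bounded by a fixed polynomial in $N$. For $\sigma=\sigma(N)\in[0,1]$, define*
$$f_c=\sqrt N+(\sigma N)^{2/3}.$$
*Then $\mathcal E_\sigma\to0$ if $f\le f_c/\ln^3N$, and $\mathcal E_\sigma$ stays bounded away from zero if $f\ge f_c\sqrt{\ln N}$. For $\sigma=0$, the error vanishes if and only if $f=o(\sqrt{N\ln N})$.*

*Proof.* Substitute $\ln T=\Theta(\ln N)$ in Theorems 1 and 2. ∎

## V. Application in Aggregate Regulation

Both lower bounds come from a plant in which many agents share one output, as generators share a frequency.

Take $f$ attackers and a block of $n_0\le N-f$ honest agents with inputs $x$. Let $M=n_0+f$. For an amplitude $0<a\le1/2$ and unknown signs $s\in\{\pm1\}^{n_0}$, define
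$$\psi_s(x)=\frac{a\langle s,x\rangle}{\sqrt{1+\|x\|^2/\varrho^2}},\qquad\varrho=4a\sqrt{n_0}.$$
The block and the attackers share the output
$$y=\frac1M\Big(\sum_{j\in\mathcal B}u(j)-\psi_s(x)\Big).\tag{4}$$
All other outputs are zero, and every cost is $\Phi_i=\frac12u(i)^2+y(i)$.

The attackers send no messages. They set their inputs to zero and take one reading each, with average $\bar y$. Each then applies
$$u(j)=\operatorname{sat}(-M\bar y/f).\tag{5}$$
For $\sigma=0$ all readings coincide, so no collusion is needed. Rule (5) is then the steady state of identical saturated integrators that regulate their own output to zero. Local regulators whose inputs are not metered can therefore cause the obstruction without any malicious intent.

**Lemma 4.** *The plant (4) satisfies Assumption 1. Suppose that*
$$2\ln(16T)\Big(16a^4n_0+\frac{\sigma^2M^2}f\Big)\le f^2.\tag{6}$$
*Then, under (5), every central controller that knows $\mathcal B$ and observes all settled outputs exactly has $\mathbb E\|u_T-u^*\|^2\ge a^2n_0/9$ for some $s$. This much error occurs on the honest inputs alone.*

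*Proof.* See Appendix E.

## VI. Conclusion

Under Assumptions 1 and 2, model-free feedback optimization tolerates about $\sqrt N$ reactive attackers in polynomial time when sensors are exact. It tolerates about $N^{2/3}$ when all sensors have constant noise, links are private, and the number of readings per step is bounded. Controllers with scalar messages and constant storage attain both thresholds, and a trusted center cannot improve the exponents.

The analysis uses a steady-state plant, synchronous rounds, and real-valued messages. The constants and polynomial horizons are not optimized. Open questions include the gaps in Theorem 2, graphs with poor expansion, and sparsely coupled plants, which may tolerate more attackers than (4).

## Appendix

### A. Proof of a Supporting Lemma

Let $\partial(S)$ count the edges leaving $S$. Among sets $\mathcal B'\supseteq\mathcal B$ with $|\mathcal B'|\le3N/4$, choose one that minimizes $\partial(\mathcal B')-\gamma_0|\mathcal B'|$. Let $\mathcal C$ be its complement and $E_{\mathcal C}$ the set of edges inside $\mathcal C$. For $i\in\mathcal C$, let $o_i$ count the neighbors of $i$ in $\mathcal B'$.

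**Lemma 5.** *We have $|\mathcal B'|\le Df/\gamma_0$ and $\sum_io_i\le2Df$. Every $\phi\in\mathbb R^{\mathcal C}$ with zero sum satisfies*
$$\sum_{\{i,j\}\in E_{\mathcal C}}|\phi_i-\phi_j|-\sum_io_i|\phi_i|\ge\frac{\gamma_0}4\|\phi\|_1 .$$

*Proof.* Expansion gives $\partial(\mathcal B')\ge\gamma|\mathcal B'|/3=2\gamma_0|\mathcal B'|$. Comparison with $\mathcal B$ gives $\partial(\mathcal B')-\gamma_0|\mathcal B'|\le Df$. The first two claims follow. Since $f\le\gamma_0N/(8D)$, they imply $|\mathcal B'|\le N/8$ and $\sum_io_i\le\gamma_0n/2$.

Let $S\subseteq\mathcal C$ with $|S|\le n/2$. Then $\mathcal B'\cup S$ is admissible in the minimization. Hence at least $\sum_{i\in S}(\gamma_0+o_i)$ edges join $S$ to $\mathcal C\setminus S$.

Let $\phi_0$ be a median of $\phi$. Apply this bound to the level sets above and below $\phi_0$, and integrate over the level:
$$\sum_{E_{\mathcal C}}|\phi_i-\phi_j|\ge\sum_i(\gamma_0+o_i)|\phi_i-\phi_0| .$$
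Put $W=\sum_i|\phi_i-\phi_0|$. The zero sum gives $n|\phi_0|\le W$. Therefore $\sum_io_i|\phi_0|\le\gamma_0W/2$ and $\|\phi\|_1\le2W$, which proves the claim. ∎

We also record the effect of the agents outside the core. Define
$$\rho(x,b)=\sum_{i\in\mathcal C}\tilde\Phi_i(x,b)-G(x)=F(x,b)-F(x,b^*)-\sum_{j\notin\mathcal C}\tilde\Phi_j(x,b).$$
There are $O(f)$ such agents, and $\|b-b^*\|_\infty\le3$. Assumption 1 gives
$$|\rho|\le Cf,\qquad|\rho(x,b)-\rho(x',b)|\le C\sqrt f\,\|x-x'\|+Cf\|x-x'\|_\infty.\tag{7}$$

### B. Proof of Lemma 1

Fix a stage and put $\theta=\kappa/\alpha$. We use an exponential potential, as is common in load balancing:
$$\Psi(z)=\min_{z_0\in\mathbb R}\sum_{i\in\mathcal C}\cosh\big(\theta(z(i)-z_0)\big).$$
At the minimizing $z_0$, let $\phi_i=\sinh(\theta(z(i)-z_0))$ and $\chi_i=\cosh(\theta(z(i)-z_0))$. Then $\sum_i\phi_i=0$ and $\|\phi\|_1\ge\Psi-n$.

Let $s_{ij}$ be the saturated term in (3). On core edges, $s_{ij}=-s_{ji}$. In one round, $\theta z(i)$ changes by at most $\kappa D\le1/2$. Keeping $z_0$ fixed, Taylor's theorem gives
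$$\Psi^+\le\Psi+\kappa\sum_{E_{\mathcal C}}s_{ij}(\phi_i-\phi_j)+\kappa\sum_io_i|\phi_i|+\kappa^2D^2\Psi .$$

If $|z(i)-z(j)|\ge(D+2)\alpha$, then $s_{ij}$ is the sign of $z(j)-z(i)$. Otherwise $|\phi_i-\phi_j|\le2D\kappa(\chi_i+\chi_j)$. In both cases,
$$s_{ij}(\phi_i-\phi_j)\le-|\phi_i-\phi_j|+4D\kappa(\chi_i+\chi_j).$$
Lemma 5 now yields
$$\Psi^+\le\Psi-\frac{\kappa\gamma_0}4(\Psi-n)+5\kappa^2D^2\Psi=(1-\omega)\Psi+2\omega n .$$

Suppose stage $l$ starts with all core values within $2^{-l}B$ of one point. Then $\Psi\le n(6N)^2$ at the start, so $\Psi\le3n$ after $R$ rounds. All core values are then within $\ln(6N)/\theta=2^{-l-1}B$ of one point. Induction proves the agreement bound.

Let $\alpha_t$ be the gain in round $t$, and let $I_t$ be the change of $\sum_{\mathcal C}z(i)$ in that round. Flows inside the core cancel, so
$$|I_t|\le2Df\alpha_t,\qquad\sum_t\alpha_t\le CB.\tag{8}$$
Each honest value moves by at most $D\alpha_t$ per round. The other two bounds follow. ∎

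### C. Proof of Lemma 2

Condition on the start of a batch and put $e=\nabla G(x)-g$, so that $\|e\|_\infty\le2L_0$. Note that $k\le N$, that $k$ is large when $N$ is, and that $f=\delta^2\sqrt{Nk}$.

*Step 1: a bound valid for every attack.* Let $S_l=\sum_{\mathcal C}z_l(i)$. For $w=\operatorname{sat}(\delta v)$, taken entrywise, define
$$Q(v)=G(x+w)-G(x)-\langle\nabla G(x),w\rangle .$$
By Lemma 1 and (7),
$$\big|S_l-G(x)-\langle e,w_l\rangle-Q(v_l)\big|\le Cf .$$

Let $P_l\propto\exp(NkS_l/(nf))$ be probability weights, and put $\bar w=\sum_lP_lw_l$. By Lemma 1, the exponents used by a core agent differ from these by $O(N^{-2})$. Hence $\|\hat w-\bar w\|_\infty=O(N^{-2})$.

The entropy of $P$ is at most $k$, so $\sum_lP_lS_l\ge\max_lS_l-f$. It follows that
$$\langle e,\hat w\rangle\ge\max_l\langle e,w_l\rangle-\big(\max_lQ(v_l)-\min_lQ(v_l)\big)-Cf.\tag{9}$$

*Step 2: the remainder.* We have $\|\nabla Q(v)\|\le L_1\delta^2\|v\|$. Apply (2) with $|\lambda|=\sqrt{k/N}/(\pi L_1\delta^2)$:
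$$\mathbb E\,e^{\lambda(Q-\mathbb EQ)}\le\Big(1-\frac k{4N}\Big)^{-n/2}\le e^{k/4}.$$
Jensen's inequality, applied with both signs of $\lambda$, gives
$$\mathbb E\big[\max_lQ(v_l)-\min_lQ(v_l)\big]\le\frac{5k}{2|\lambda|}\le8L_1f .$$
Likewise, $\mathbb Ee^{\|v\|^2/4}=2^{n/2}$ gives $\mathbb E\max_l\|v_l\|^2\le6N$. Thus $\mathbb E\|\hat w\|^2\le C\delta^2N$.

*Step 3: the largest response.* Let $\zeta=C_1\delta\sqrt N$ with $C_1\ge2L_0$, and suppose $\|e\|\ge\zeta$. The shift $\mu=\sqrt k\,e/(2\|e\|)$ then satisfies $\delta\|\mu\|_\infty\le1/2$.

For a standard normal $\xi$, the function $t\mapsto\mathbb E\operatorname{sat}(\delta(\xi+t))$ is odd. When $\delta|t|\le1/2$, its derivative is at least $\delta\,\mathbb P(|\xi|<1)\ge2\delta/3$. So under $v\sim\mathcal N(\mu,I)$, the variable $\langle e,w\rangle$ has mean at least $\delta\sqrt k\|e\|/3$ and variance at most $\delta^2\|e\|^2$.

For large $k$, Chebyshev's inequality gives the event
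$$\langle e,w\rangle\ge\delta\sqrt k\,\|e\|/4$$
probability at least $3/4$ under this shifted law. The likelihood ratio has second moment $e^{\|\mu\|^2}=e^{k/4}$. By Cauchy–Schwarz, the event has probability at least $\frac9{16}e^{-k/4}$ under $\mathcal N(0,I)$. It therefore occurs among the $K=e^k$ samples with probability at least $3/4$. Hence
$$\mathbb E\max_l\langle e,w_l\rangle\ge\tfrac3{16}\delta\sqrt k\,\|e\|-\mathbb E|\langle e,w_1\rangle|\ge\tfrac18\delta\sqrt k\,\|e\| .$$
Since $f\le\delta\sqrt k\|e\|/C_1$, taking $C_1$ large in (9) gives
$$\mathbb E\langle e,\hat w\rangle\ge\tfrac1{16}\delta\sqrt k\,\|e\|\qquad\text{whenever }\|e\|\ge\zeta .$$

*Step 4: convergence.* Let $V(e)=(\|e\|-\zeta)_+^2$. Its gradient $2\sqrt V\,e/\|e\|$ is $2$-Lipschitz, and $\sqrt V\le2L_0\sqrt N$. The projection of $g$ does not increase $\|e\|$. Therefore
$$\mathbb EV^+\le V-\frac{\eta\delta\sqrt k}8\sqrt V+C\eta^2\delta^2N\le\Big(1-\frac{\delta^2k}{16L_0N}\Big)V+C\delta^4k .$$
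After $J$ batches, $\mathbb EV\le4L_0^2+C\delta^2N$. The claim follows from $\|e\|^2\le2V+2\zeta^2$ and $\delta^2N\ge1$. ∎

### D. Proof of Lemma 3

We have
$$A(x)=\mathbb E\rho(x,b)+\sum_t\mathbb EI_t,$$
so (7) and (8) give $|A|\le CBf$.

Compare two core inputs $x,x'$, and put $\Delta=\|x-x'\|_\infty$. Condition further on:

- the sensor noise of all honest agents;
- the masks on edges inside $\mathcal C$;
- the attackers' sensor noise during the consensus steps.

The laws of these variables do not depend on the core input.

Define the *view* as the attackers' readings in the probing step, followed by all honest messages on edges with an endpoint outside $\mathcal C$. During consensus, honest agents apply nominal inputs that are fixed by the conditioning. Thus $b$ and every message of an attacker are functions of the view so far. In particular, $I_t$ is a function of the view through round $t$. These functions are the same for $x$ and $x'$.

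*Honest states stay close.* Fix a common value of the view. We claim that every honest $z(i)$ differs between the two runs by at most $L_0\Delta$ in every round.

This holds for the reports, because $b$ is the same in both runs, $\|\nabla\tilde\Phi_i\|_1\le L_0$, and clipping is nonexpansive. Flows on edges with an endpoint outside $\mathcal C$ are determined by the view. They add the same vector in both runs.

The rest of (3) is the map
$$z(i)\mapsto z(i)+\alpha\sum_{j\in\mathcal N_i\cap\mathcal C}\operatorname{sat}\Big(\frac{z(j)-z(i)+\alpha(\nu_{ji}-\nu_{ij})}{D\alpha}\Big),\qquad i\in\mathcal C .$$
Since degrees are at most $D$, this map is nondecreasing in every coordinate. It also commutes with adding a constant to all coordinates. It is therefore nonexpansive in $\|\cdot\|_\infty$, which proves the claim.

*The views stay close.* Given a common history, each of the at most $qf$ readings is Gaussian, with mean shifted by at most $L_0\Delta$. In round $t$, each of the $O(f)$ viewed messages has an independent mask of scale $\alpha_t$. By the claim, its center is shifted by at most $L_0\Delta$.

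The gains halve between stages, so $\sum_{t'\le t}\alpha_{t'}^{-2}\le2R\alpha_t^{-2}$. By (1), the laws of the readings differ by at most $C\sqrt f\,\Delta/\sigma$ in total variation. The laws of the views through round $t$ differ by at most
$$C\sqrt f\,\Big(\frac1\sigma+\frac{\sqrt R}{\alpha_t}\Big)\Delta .$$

*Conclusion.* Multiply the last bound by $2\sup|I_t|\le4Df\alpha_t$ and sum over $t$. The sum $\sum_t\mathbb EI_t$ changes by at most
$$Cf^{3/2}\Big(\frac B\sigma+\tau\sqrt R\Big)\Delta\le C\Lambda\Delta .$$
Since $b$ depends only on the readings, (7) shows that $\mathbb E\rho(x,b)$ changes by at most
$$C\sqrt f\,\|x-x'\|+Cf\Delta+Cf^{3/2}\Delta/\sigma .$$
Adding the two bounds and averaging over the extra conditioning proves the lemma. ∎

### E. Proof of Lemma 4

*The plant.* Let $\chi=(1+\|x\|^2/\varrho^2)^{-1/2}$. Then
$$\nabla\chi=-\frac{\chi^3x}{\varrho^2},\qquad\|\nabla^2\chi\|\le\frac{2\chi^3}{\varrho^2},\qquad\chi^3\|x\|\le\frac\varrho2 .$$
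Consequently $\|\nabla^2\psi_s\|\le4a\sqrt{n_0}\,\chi^3\|x\|/\varrho^2\le1/2$. On the actuator range, $|\partial_i\psi_s|\le a+1/4\le1$ and $|\psi_s|\le n_0$. Since
$$F(u)=\tfrac12\|u\|^2+\sum_{j\in\mathcal B}u(j)-\psi_s(x),$$
Assumption 1 holds with $L_0=4$, $m=1/2$, and $L_1=3/2$.

By rotational symmetry, the unconstrained minimizer of $\frac12\|x\|^2-\psi_s(x)$ is $a's$, with $a'$ independent of $s$. The gradient at zero is $-as$, so $2a/3\le|a'|\le2a\le1$. Thus $a's$ is the block component of $u^*$.

*The attack.* Draw $s$ uniformly. In step $t$ the average reading is $-\psi_s(x_t)/M+\sigma\bar\xi_t$, where $\bar\xi_t\sim\mathcal N(0,1/f)$. If
$$|\psi_s(x_t)-M\sigma\bar\xi_t|\le f,$$
then (5) does not saturate, and the settled output is exactly $-\sigma\bar\xi_t$.

Consider an ideal run that uses the same randomness and always returns this output. In it, $x_t$ is independent of $(s,\bar\xi_t)$. Since $\chi\|x\|\le\varrho$, Hoeffding's lemma shows that $\psi_s(x_t)-M\sigma\bar\xi_t$ is sub-Gaussian with variance proxy
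$$a^2\varrho^2+\sigma^2M^2/f=16a^4n_0+\sigma^2M^2/f .$$
By (6), it exceeds $f$ in absolute value with probability at most $1/(8T)$. The real and ideal runs therefore agree through step $T$ with probability at least $7/8$.

For every $x$, one of the points $\pm a's$ is at distance at least $|a'|\sqrt{n_0}$ from $x$. Hence $\|x_T-a's\|^2\ge4a^2n_0/9$ with probability at least $1/2$ in the ideal run. In the real run this has probability at least $1/4$. Taking expectations and choosing the worst $s$ proves the claim. ∎

### F. Proof of Theorem 1

*Upper bound.* For large $N$, $k$ is within a constant factor of $\min\{\ln T,N\}$. If $N$ is bounded, if $f>\gamma N/(48D)$, or if $\delta>1/2$, then $\varepsilon\ge c$ and a constant input suffices.

Otherwise use Algorithm 1. The Hessian bounds and the nonexpansiveness of the projection give
$$\|x^+-x^*\|\le\Big(1-\frac m{L_1}\Big)\|x-x^*\|+\frac{\|g-\nabla G(x)\|}{L_1}.\tag{10}$$
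By Lemma 2 and Minkowski's inequality, the final iterate satisfies $\mathbb E\|x-x^*\|^2\le C\delta^2N$. The inputs outside the core add at most $Cf\le C\delta^2N$. The error per agent is thus at most $C\delta^2\le C\varepsilon$.

Since $\delta^2k\ge N^{-1/2}$, we have $J=O(N^{3/2}\ln N)$. The algorithm takes $O(KN^{3/2}\ln^4N)$ steps. This is less than $T$ for large $N$, because $K\le T^{1/5}$ and $T^{4/5}\ge N^{8/5}$. Lemma 1 and inequality (9) hold for every realization, so the attackers may see all current variables.

*Lower bound.* Apply Lemma 4 with $n_0=N-f\ge N/2$ and
$$a^2=\min\Big\{\frac14,\ \frac f{\sqrt{32\,n_0\ln(16T)}}\Big\}.$$
Condition (6) holds, so the error is at least $c\min\{1,f/\sqrt{N\ln T}\}$. Together with the bound $f/N$, this gives $c\varepsilon$. ∎

### G. Proof of Theorem 2

*Upper bound.* As before, we may assume that $N$ is large and $f\le\gamma N/(48D)$. If $f>\sigma^2N$, the minimum in the theorem is $f/\sqrt N$, so in that case we may also assume $f\le\sqrt N$.

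Use Algorithm 2, and condition as in Lemma 3. Since $\delta\ge N^{-1/2}$ and $|z(i)|\le CB$,
$$\mathbb E\|\hat g\|^2\le CN^4\ln N .$$
Clipping changes the mean of a report by $O(N^{-8})$. By Lemma 1, each $z(i)$ is within $2BN^{-4}$ of the core average. Therefore, up to a vector of norm $O(1)$,
$$\mathbb E\hat g=\frac N{n\delta}\,\mathbb E\big[(G+A)(x+\delta w)\,\ell(w)\big]=\frac Nn\,\mathbb E\,\nabla(G+A)(x+\delta w).$$
Here $\ell$ acts entrywise. The second equality is integration by parts, which is valid because $G+A$ is Lipschitz and $p(\pm1)=0$.

Put $e=x-x^*$, so that $\|e\|_\infty\le2$. Strong convexity, optimality of $x^*$, and smoothness give
$$\langle\mathbb E\nabla G(x+\delta w),e\rangle\ge m\|e\|^2-L_1\delta\sqrt N\,\|e\| .$$
We bound the contribution of $A$ in two cases.

- If $f\le\sigma^2N$, then $\delta\sqrt N=1$. Lemma 3 gives $|\langle\nabla A,e\rangle|\le C\sqrt f\|e\|+C\Lambda$ almost everywhere. Set $\Gamma=\Lambda$.
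- If $f>\sigma^2N$, then $\delta^2=f/\sqrt N$. Since $\mathbb E\langle\ell(w),e\rangle^2=\pi^2\|e\|^2$ and $|A|\le CBf$, Cauchy–Schwarz gives $|\langle\mathbb E\nabla A,e\rangle|\le CBf\|e\|/\delta$. Set $\Gamma=f\sqrt N\ln N$.

In both cases, Young's inequality and $1\le N/n\le8/7$ yield
$$\langle\mathbb E\hat g,e\rangle\ge\tfrac m2\|e\|^2-C\Gamma .$$
The step size is $N^{-4}$ and $\Gamma\ge\ln N$, so
$$\mathbb E\|e^+\|^2\le(1-mN^{-4})\,\mathbb E\|e\|^2+CN^{-4}\Gamma .$$
At termination, $\mathbb E\|e\|^2\le C\Gamma$. The inputs outside the core add at most $Cf\le C\Gamma$. The algorithm takes $O(N^4\ln^3N)$ steps, which is less than $N^5$ for large $N$. Dividing by $N$ gives the upper bound.

*Lower bound.* Put $H=\ln(16T)$ and
$$X=\min\Big\{N,\ \frac{f^2}H,\ \frac{f^{3/2}}{\sigma\sqrt H}\Big\}.$$
If $X\le16f$, the bound $f/N$ suffices. Otherwise take $a=1/2$ and $n_0=\lfloor X/8\rfloor$. Then $n_0\le N-f$ and $M\le X/4$. The left side of (6) is at most $f^2/4+f^2/8$. Lemma 4 gives an error of at least $cX/N$. ∎
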